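\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheoremstyle{IEEEtheorem}{}{}{}{10pt}{\itshape}{:}{ }{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{IEEEtheorem}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{pro}{Proposition}
\newcommand{\Pm}{\Phi_{\mathcal I}^{\max}}
\newcommand{\Pa}{\Phi_{\mathcal I0}^{\max}}

\begin{document}

\title{A Short Proof of Ternary Consensus Under Multi-Layer DoS Attacks With Held and Reciprocated Commands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency control of networked microgrids depends on measurement, communication and actuation channels, all of which can suffer denial-of-service (DoS) attacks. The main theorem of Ge, Chen and Teng gives parameter inequalities under which a self-triggered ternary controller reaches practical consensus in finite time when the attacks have bounded frequency and duration. This paper gives a short, self-contained proof with the same inequalities and the same accuracy. The quadratic Lyapunov analysis is replaced by one observation: among the microgrids that never stop acting, the largest state would have to fall, and the smallest to rise, without bound. We assume that nonzero commands are held for a minimum time, and that if one end of an edge acts infinitely often then so does the other. The original analysis uses the first property and a stronger form of the second, and examples show that the statement is false if either is dropped. The proof allows the two ends of an edge to suffer different actuation delays, in which case the original Lyapunov function can increase.
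\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ower} systems with many inverter-based generators can be organised as networked microgrids (MGs), which agree on frequency and power sharing by exchanging data with their neighbours. Each MG also communicates remotely with its own sensors and actuators. A denial-of-service (DoS) attacker can therefore make measurements stale, interrupt exchanges between MGs, and delay commands.

Self-triggered ternary control, introduced by De Persis and Frasca~\cite{DF}, suits this setting because bounded inputs limit how fast data lose their accuracy. Senejohnny, Tesi and De Persis~\cite{STD} made its edge-based version resilient to attacks on communication. Ge, Chen and Teng~\cite{GCT} considered attacks on all three layers. Their main result, \cite[Theorem~1]{GCT}, is the subject of this paper.

The relevant convergence arguments are of two kinds: 1) quadratic Lyapunov arguments, and 2) arguments based on the order of the states. The first kind is used in \cite{DF,STD,GCT}. For edge-based control it relies on the two ends of an edge applying opposite inputs at the same instant, which independent actuation attacks prevent. The second kind is classical in consensus theory~\cite{Mor} and has been used with quantised states~\cite{Fra}. Closest to our argument are \cite[Lemmas~1 and~2]{SSDT}, where the extreme nodes of a node-based ternary protocol are shown to settle because a thin band around the extreme value cannot be re-entered. Reciprocity and persistent interactions are studied in general in~\cite{HT}. Martin and Hendrickx~\cite{MH} allow reciprocity to be delayed, by estimating transition matrices and invoking a discrete-time convergence theorem.

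We apply the band idea only to the MGs that act infinitely often. None of these can settle, so the argument shows at once that there are none. The contributions are as follows:
\begin{enumerate}
\item We prove \cite[Theorem~1]{GCT}, with its DoS bounds and constants, from a count of intervals, a triangle inequality and the order argument just described. No earlier result is invoked.
\item We isolate the two execution properties that the proof needs, a minimum holding time and a weak reciprocity (Assumption~\ref{ass:exec}). Both follow from what the analysis in \cite{GCT} uses, and neither can be dropped.
\item Under these properties the proof covers unequal actuation delays at the two ends of an edge. It also dispenses with the comparison of attack intensities between layers in \cite[Assumption~2]{GCT}.
\end{enumerate}

Section~\ref{sec:prelim} states the problem. Section~\ref{sec:main} describes the attacks and the controller and proves the theorem. Section~\ref{sec:results} gives three examples, on which the proof does not depend, and Section~\ref{sec:concl} concludes.

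\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Problem Statement}
The MGs are the nodes $\mathcal I=\{1,\dots,n\}$, $n\ge2$, of a connected undirected graph. MG $i$ has neighbour set $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$, and $d_{\max}=\max_i d_i$. Its state $x_i\in\mathbb R$ represents its frequency or its droop-weighted active power. The aim is to bring all states to rest close to one another.

\subsection{Distributed Ternary Control}
The states obey
\begin{align}
\dot x_i=\sum_{j\in\mathcal N_i}u^\star_{ij},\qquad u^\star_{ij}\in\{-1,0,1\},\label{eq:dyn}
\end{align}
where $u^\star_{ij}$ is the input actually applied at MG $i$ on account of neighbour $j$. In particular $|\dot x_i|\le d_i$. The controller has a sensitivity $\varepsilon>0$ and a clock rate $R>0$. Its quantiser $\mathrm{sign}_\varepsilon(z)$ equals $\mathrm{sign}(z)$ for $|z|\ge\varepsilon$ and $0$ otherwise.

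\section{Resilient Consensus Against Multi-Layer DoS Attacks}\label{sec:main}
We first turn the DoS bounds into delay bounds, then specify the controller, and then prove convergence.

\subsection{Modelling of DoS Attacks}
A channel $\mu$ is a measurement channel ($\mu=i$), an actuation channel ($\mu=i0$) or a communication channel ($\mu=ij$). It is attacked on a sequence of left-closed intervals, possibly single instants, and a transmission attempt fails exactly when it is made under attack. Let $\Xi_\mu(t_1,t_2)$ be the attacked part of $[t_1,t_2)$, and let $n_\mu(t_1,t_2)$ count the attacks that start in $[t_1,t_2)$. Each channel has a retry interval $\Delta_\mu>0$, and only finitely many attempts are made in bounded time.

\begin{ass}[DoS Frequency and Duration]\label{ass:dos}
Each channel has constants $\eta_\mu,\kappa_\mu\ge0$ and $\tau^f_\mu,\tau^d_\mu>0$ such that, for all $0\le t_1\le t_2$,
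\begin{align*}
n_\mu(t_1,t_2)&\le\eta_\mu+(t_2-t_1)/\tau^f_\mu,\\
|\Xi_\mu(t_1,t_2)|&\le\kappa_\mu+(t_2-t_1)/\tau^d_\mu,
\end{align*}
and $\phi_\mu:=1/\tau^d_\mu+\Delta_\mu/\tau^f_\mu<1$.
\end{ass}

These are the conditions under which \cite{GCT} defines
\begin{align*}
\Phi_\mu:=\frac{\kappa_\mu+(\eta_\mu+1)\Delta_\mu}{1-\phi_\mu}.
\end{align*}
Put $\Pm=\max_i\Phi_i$ and $\Pa=\max_i\Phi_{i0}$. The next statement is a variant of \cite[Proposition~2]{STD} and \cite[Proposition~1]{GCT} in which the starting time is arbitrary.

\begin{pro}[Persistency of Data Flow]\label{pro:podf}
Let Assumption~\ref{ass:dos} hold. If, from a time $t_0\ge0$ on, channel $\mu$ is tried at intervals of at most $\Delta_\mu$ until an attempt succeeds, then an attempt succeeds in $(t_0,t_0+\Phi_\mu]$.
\end{pro}
\begin{IEEEproof}
Let $t_1<t_2<\cdots$ be the attempts after $t_0$, and suppose that $t_1,\dots,t_{N-1}$ fail. For $1\le m<N$ the interval $(t_{m-1},t_m]$ ends under attack, so it is wholly under attack or contains the start of an attack. Adding the lengths of these intervals and of $(t_{N-1},t_N]$ gives
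\begin{align*}
t_N-t_0&\le|\Xi_\mu(t_0,t_N)|+\Delta_\mu n_\mu(t_0,t_N)+\Delta_\mu\\
&\le\kappa_\mu+(\eta_\mu+1)\Delta_\mu+\phi_\mu(t_N-t_0).
\end{align*}
Thus $t_N-t_0\le\Phi_\mu$. So the failures cannot continue forever, and the first success obeys this bound.
\end{IEEEproof}

\subsection{Consensus Control Algorithm}\label{sec:alg}
We write the controller of \cite[eq.~(11) and Algorithm~1]{GCT} in terms of its event times.

\emph{Measurement.} MG $i$ polls its sensor at intervals of at most $\Delta_i$. It stores the last value received, $\hat x_i(t)=x_i(\bar t_i)$, starting with $x_i(0)$.

\emph{Communication.} MG $i$ tries to contact $j\in\mathcal N_i$ at times $0=t^0_{ij}<t^1_{ij}<\cdots$. Put $D^k_{ij}=\hat x_j(t^k_{ij})-\hat x_i(t^k_{ij})$ if attempt $k$ succeeds, and $D^k_{ij}=0$ if it fails. The command and the waiting time are
\begin{align}
u^k_{ij}=\mathrm{sign}_\varepsilon(D^k_{ij}),\qquad
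\vartheta^k_{ij}=\frac{\max\{|D^k_{ij}|,\varepsilon\}}{2R(d_i+d_j)}.\label{eq:ctrl}
\end{align}
The clock restarts at a time $r^k_{ij}$, and
\begin{align}
t^{k+1}_{ij}=r^k_{ij}+\vartheta^k_{ij},\qquad 0\le r^k_{ij}-t^k_{ij}\le\Pa.\label{eq:clock}
\end{align}
After a failed attempt it restarts immediately, so the retry interval is $\Delta_{ij}=\varepsilon/[2R(d_i+d_j)]$. After a successful attempt any restart time allowed by \eqref{eq:clock} may be used. This covers both timings that appear in \cite{GCT}; see Remark~\ref{rmk:timing}.

\emph{Actuation.} A command is sent to the actuator at once. It is resent at intervals of at most $\Delta_{i0}$ until it arrives or a newer command for $(i,j)$ supersedes it. Let $s^k_{ij}$ be the first time at which command $k$ or a later one arrives. Then $u^\star_{ij}=u^k_{ij}$ on $[s^k_{ij},s^{k+1}_{ij})$, and $u^\star_{ij}=0$ before $s^0_{ij}$.

Since $t^{k+1}_{ij}-t^k_{ij}\ge\Delta_{ij}$, the state is continuous and piecewise linear on $[0,\infty)$. Proposition~\ref{pro:podf} shows that every pair $(i,j)$ has infinitely many successful attempts, and that
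\begin{align}
0\le t-\bar t_i\le\Phi_i,\qquad 0\le s^k_{ij}-t^k_{ij}\le\Phi_{i0}.\label{eq:delay}
\end{align}

\begin{ass}[Execution]\label{ass:exec}
(a) \emph{Holding:} there is $h>0$ such that $s^{k+1}_{ij}-s^k_{ij}\ge h$ whenever $u^k_{ij}\ne0$.
(b) \emph{Reciprocity:} if $u^k_{ij}\neq0$ for infinitely many $k$, then $u^k_{ji}\ne0$ for infinitely many $k$.
\end{ass}

\begin{rmk}
Assumption~\ref{ass:exec} is not listed in the statement of \cite[Theorem~1]{GCT}, but the analysis there uses at least as much. Holding is assumed, with $h=\varepsilon/(4Rd_{\max})$, where the finite convergence time is derived \cite[proof of Corollary~1]{GCT}. The passage to a sum over edges in \cite[eq.~(20)]{GCT} uses $u^\star_{ij}(t)=-u^\star_{ji}(t)$ for all $t$, which together with (a) implies (b). Sections~\ref{sec:hold} and~\ref{sec:recip} show that the statement is false if either part is omitted.
\end{rmk}

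\begin{dfn}[Secure Consensus \cite{GCT}]\label{dfn:cons}
The network reaches secure consensus if, for every initial state, $x(t)$ is equal from some finite time on to a point $x^*$ with
\begin{align*}
|x^*_i-x^*_j|<\varepsilon(n-1)\qquad\text{for all }i,j\in\mathcal I.
\end{align*}
\end{dfn}

\subsection{Parameter Conditions and Stability Analysis}

\begin{thm}[{\cite[Theorem~1]{GCT}}]\label{thm:main}
Let \eqref{eq:dyn} be controlled as in Section~\ref{sec:alg}, under Assumptions~\ref{ass:dos} and~\ref{ass:exec}. Put $\Phi=\Pm+2\Pa$. If
\begin{align}
\varepsilon>2d_{\max}\Phi,\qquad R>\frac{\varepsilon}{2[\varepsilon-2d_{\max}\Phi]},\label{eq:crit}
\end{align}
then the network reaches secure consensus.
\end{thm}
\begin{IEEEproof}
By \eqref{eq:crit}, $R>1/2$ and
\begin{align*}
\gamma:=\varepsilon\Big(1-\frac1{2R}\Big)-2d_{\max}\Phi>0.
\end{align*}

\emph{Step 1: A nonzero input points towards a neighbour at least $\gamma$ away.}
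Let $u^k_{ij}\ne0$ and $t\in[s^k_{ij},s^{k+1}_{ij})$. By \eqref{eq:clock} and \eqref{eq:delay}, $t-t^k_{ij}\le\vartheta^k_{ij}+2\Pa$, so at time $t$ the two measurements in $D^k_{ij}$ are at most $\vartheta^k_{ij}+\Phi$ old. Hence
\begin{align}
|x_j(t)-x_i(t)-D^k_{ij}|&\le(d_i+d_j)(\vartheta^k_{ij}+\Phi)\nonumber\\
&\le\frac{|D^k_{ij}|}{2R}+2d_{\max}\Phi.\label{eq:drift}
\end{align}
Since $u^k_{ij}D^k_{ij}=|D^k_{ij}|\ge\varepsilon$, it follows that
\begin{align}
u^\star_{ij}(t)\,[x_j(t)-x_i(t)]\ge\gamma\quad\text{whenever }u^\star_{ij}(t)\ne0.\label{eq:gap}
\end{align}

\emph{Step 2: Only finitely many commands are nonzero.}
Let $\mathcal S$ be the set of MGs that issue infinitely many nonzero commands, and suppose that $\mathcal S\ne\emptyset$. By reciprocity, from some time $T_0$ on, every nonzero input $u^\star_{ij}$ has both $i$ and $j$ in $\mathcal S$. Put $M(t)=\max_{i\in\mathcal S}x_i(t)$. By \eqref{eq:gap}, for $t\ge T_0$ an MG in $\mathcal S$ with $x_i(t)>M(t)-\gamma$ has no positive input. In particular $M$ is nonincreasing after $T_0$.

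Fix $T\ge T_0$ and put $c=M(T)-\gamma$. After time $T$, an MG in $\mathcal S$ has no positive input while its state is above $c$. It cannot stay above $c$ forever, since each of its infinitely many later nonzero commands would lower it by at least $h$. Once at or below $c$, it cannot rise above $c$. As $\mathcal S$ is finite, eventually $M(t)\le M(T)-\gamma$.

Repeating this gives $\max_{i\in\mathcal S}x_i(t)\to-\infty$. The same argument applied to $(-x,-u^\star)$ gives $\min_{i\in\mathcal S}x_i(t)\to+\infty$, a contradiction.

\emph{Step 3: The final state.}
By Step~2, $x(t)$ is eventually a constant $x^*$, and by \eqref{eq:delay} the stored values eventually equal $x^*$ too. Every pair of neighbours has a later successful attempt whose command is zero, so $|x^*_j-x^*_i|<\varepsilon$ on every edge. Any two MGs are joined by a path of at most $n-1$ edges.
\end{IEEEproof}

\begin{rmk}[Clock Timing]\label{rmk:timing}
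Suppose that both directions of a link are attacked together, as in \cite{STD}. Consider three restart rules after a successful attempt:
\begin{itemize}
\item[T1:] $r^k_{ij}=t^k_{ij}$, as in \cite[eq.~(11)]{GCT};
\item[T2:] $r^k_{ij}=s^k_{ij}$, as in \cite[Appendix~A-B]{GCT};
\item[T3:] $r^k_{ij}=\max\{s^k_{ij},s^k_{ji}\}$, if both ends learn of both deliveries.
\end{itemize}
Under T1 and T3, induction gives $t^k_{ij}=t^k_{ji}$ and $u^k_{ij}=-u^k_{ji}$, so reciprocity is automatic. Under T2 and T3, a nonzero command lasts at least $\vartheta^k_{ij}\ge\varepsilon/(4Rd_{\max})$, so holding is automatic. Under T1 it lasts at least $\varepsilon/(4Rd_{\max})-\Pa$, which is positive by \eqref{eq:crit} if $R\le1$. Thus Assumption~\ref{ass:exec} is automatic under T3, and under T1 with $R\le1$.
\end{rmk}

\subsection{Edge-Dependent Parameters}
The same proof handles the local design of \cite[Theorem~2]{GCT}.

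\begin{cor}\label{cor:local}
Let each pair $(i,j)$ use its own $\varepsilon_{ij}$ and $R_{ij}$, with $r^k_{ij}\le s^k_{ij}$, under Assumptions~\ref{ass:dos} and~\ref{ass:exec}. Put $\Gamma_{ij}=d_i(\Phi_i+2\Phi_{i0})+d_j(\Phi_j+2\Phi_{i0})$. If
\begin{align*}
\varepsilon_{ij}>\Gamma_{ij},\qquad R_{ij}>\frac{\varepsilon_{ij}}{2[\varepsilon_{ij}-\Gamma_{ij}]}
\end{align*}
for all $i$ and $j\in\mathcal N_i$, then $x(t)$ comes to rest in finite time at a point with $|x^*_i-x^*_j|<\varepsilon_{ij}$ on every edge.
\end{cor}
\begin{IEEEproof}
Now $t-t^k_{ij}\le\vartheta^k_{ij}+2\Phi_{i0}$ in Step~1, so the bound in \eqref{eq:drift} becomes $|D^k_{ij}|/(2R_{ij})+\Gamma_{ij}$. Hence \eqref{eq:gap} holds with $\gamma$ the least of the positive numbers $\varepsilon_{ij}(1-1/(2R_{ij}))-\Gamma_{ij}$. Steps~2 and~3 apply with $\varepsilon_{ij}$ in place of $\varepsilon$.
\end{IEEEproof}

The resulting network-wide accuracy is $(n-1)\max\varepsilon_{ij}$. The maximum cannot be replaced by a lower bound $\varepsilon\le\varepsilon_{ij}$, as the wording of \cite[Theorem~2]{GCT} suggests, because a network of two MGs closer than both thresholds never moves.

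\begin{rmk}[Comparison]
Step~1 is the drift estimate of \cite[Proposition~2]{DF} and \cite[eqs.~(16)--(19)]{GCT}, with both signs treated together. The plan of first stopping the inputs and then using persistency comes from \cite{STD}. The simplification lies in Step~2. It replaces the Lyapunov function, the rearrangement of its derivative over edges, and the accounting of decrease rates and idle periods in \cite[eqs.~(20)--(22)]{GCT}. It never compares the timing or the duration of the actions at the two ends of an edge, so unequal delays need no further estimate. In exchange, it gives no explicit bound on the finite convergence time.
\end{rmk}

\section{Results for Three Examples}\label{sec:results}
The graph below is a single edge or the path $1$--$2$--$3$, and links are attacked in both directions together. Sensors are never attacked and are polled at multiples of $1/4$. Undelivered commands are resent every $1/4$. We take $\varepsilon=2R(d_i+d_j)$, so that $\Delta_{ij}=1$.

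A channel with at most one attack of length at most $\ell$, at a fixed phase in each period of length $3$, satisfies the bounds of Assumption~\ref{ass:dos} with $\eta_\mu=1$, $\kappa_\mu=\ell$, $\tau^f_\mu=3$ and $\tau^d_\mu=3/\ell$. Then $\phi_\mu=(\ell+\Delta_\mu)/3$, which is less than $1$ in every case below. These constants do not depend on $R$, so we may fix $R$ large enough for \eqref{eq:crit}. Giving all local channels the same constants and enlarging $\kappa_{ij}$ also meets \cite[Assumption~2]{GCT}. Throughout, $m=0,1,2,\dots$.

\subsection{The Quadratic Function Can Increase}
On the path, let $x(0)=(-2\varepsilon,0,\varepsilon)$. Attack the link $\{1,2\}$ and the actuation channel of MG~3 on $[0,1)$. On that interval $\dot x=(0,1,0)$. With $\bar x$ the mean state, the function $V=\frac12\sum_i(x_i-\bar x)^2$ of \cite{GCT} satisfies
\begin{align*}
\dot V=x_2-\bar x=(\varepsilon+2t)/3>0.
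\end{align*}
So \cite[eq.~(20)]{GCT} fails under unequal actuation delays.

\subsection{Holding Cannot Be Dropped}\label{sec:hold}
Take two MGs with timing T1, so that reciprocity holds, and let $x(0)=(0,2\varepsilon)$. Attack the link on $[3m+2,3m+3)$ and both actuation channels on $[3m,3m+9/4)$. At time $3m$ both MGs issue nonzero commands with waiting time $2$. The attempt at $3m+2$ fails, and its zero commands supersede them before delivery. The states therefore stay $2\varepsilon$ apart forever.

\subsection{Reciprocity Cannot Be Dropped}\label{sec:recip}
As in the linear example of \cite[Section~III-B]{MH}, we make a middle node oscillate. Take the path with timing T2, so that holding is satisfied, and let $x(0)=(1-\varepsilon,0,\varepsilon)$. Attack the actuation channels of MGs~1 and~3 on $[0,1/2)$, that of MG~2 on $[3m+2,3m+3)$, and both links on $[3m+3,3m+4)$. All waiting times in the following trajectory equal $1$.

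The commands issued at time $0$ move $x_2$ to $1$ during $[0,1]$ and $x_3$ to $\varepsilon-1$ during $[1/2,3/2]$. At time $1$, MG~2 reads $D_{21}=-\varepsilon$ and starts to descend. At time $2$ it is at $0$ and issues two zero commands. They arrive at time $3$, when $x_2=-1$. At time $4$ it reads $D_{23}=\varepsilon$, and in the same way it returns to $1$ at time $6$. From time $7$ this motion repeats with period $6$.

Meanwhile MGs~1 and~3 make their attempts at $3/2,5/2,\dots$. Those at $3m+7/2$ fail. At all the others $x_2=\pm1/2$, so the readings have modulus at most $\varepsilon-1/2$. These two MGs never move again, while $x_2$ has no limit. Definition~\ref{dfn:cons} is therefore not met.

\section{Conclusion}\label{sec:concl}
Under the DoS bounds and parameter inequalities of \cite{GCT}, every nonzero input points towards a neighbour at least a fixed distance away. If commands are also held and reciprocated, this fact forces all activity to stop, and persistency of data flow then gives secure consensus. The separate convergence-time estimate and the self-adaptive scheme of \cite{GCT} are not treated here. A bound on the convergence time under unequal actuation delays is a natural next question.

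\end{document}
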